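Claude

*Autonomous unpublished manuscript*

Research article

# Exact worst-case localization rate of the truncated max-CUSUM estimator under heavy tails and β-mixing dependence

**Abstract:** We determined, up to constants and at each fixed confidence level, the worst-case error of the coordinatewise truncated max-CUSUM estimator of an interior mean change-point in dimension $p$. The noise is stationary, with bounded $(2+\delta)$ moments and arbitrary cross-sectional dependence. The break has sup norm $\kappa\le1$ and satisfies an explicit signal condition. The truncation level $u$ dominates the means and lies between a power of $n$ and $\sqrt{n/\log(np)}$. For independent noise, the error has order $\kappa^{-2}+\log p/\log n$. With $y=\kappa^{-1}\min\{u,(p/\kappa)^{1/(1+\delta)}\}$, geometric β-mixing adds the term $y\log(ey)$, and polynomial β-mixing with exponent $a>1$, $a\ne1+2/\delta$, adds $y^{1+1/a}$. Each term is attained by an explicit example. For known $\kappa$, the same rate is the best possible worst-case diameter of confidence sets that contain the estimator.

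**Keywords:** change-point localization; max-CUSUM; truncation; β-mixing; lower bounds; confidence sets

**Mathematics Subject Classification:** Primary 62M10, 62G35; Secondary 60E15, 60G10

## 1. Introduction

A mean break in a high-dimensional series is often dated by maximizing the largest coordinatewise cumulative sum (CUSUM) contrast. Under heavy tails, the observations are first truncated at a level $u$. Alnssyan, Alsubie, and Dar [1] study this estimator under $(2+\delta)$ moments and β-mixing. For a break of size $\kappa$, they state a localization radius and a confidence-set diameter of order
$$r_0=\frac{\sqrt{nL}+u\ell L}{\kappa},\qquad L=\log(np),\tag{1.1}$$
where the block length $\ell$ makes $(n/\ell)\beta(\ell)$ small.

This paper determines how far these guarantees can be improved. Put
$$y=\kappa^{-1}\min\{u,(p/\kappa)^{1/(1+\delta)}\}.$$
For an interior break with $\kappa\le1$, under the tuning and signal conditions of Section 2, the worst-case error at a fixed confidence level has exact order
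$$R=\frac1{\kappa^2}+\frac{\log p}{\log n}+\begin{cases}0,&\text{independent noise},\\ y\log(ey),&\text{geometric mixing},\\ y^{1+1/a},&\text{polynomial mixing},\ a>1,\ a\neq1+2/\delta.\end{cases}\tag{1.2}$$
For instance, take $\kappa=\delta=1$, $p=n$, and the truncation level of [1]. The error is bounded under independence, but has worst-case order $n^{1/3}(\log n)^{2/3}$ under geometric mixing. In both cases (1.1) gives $\sqrt{n\log n}$.

The rate $\kappa^{-2}$ is classical in one dimension; see [12]. Estimators based on a fixed norm or function class are studied in [2, 8, 9]. In growing dimension, the closest work is that of Yu and Chen [15], on untruncated estimators with independent noise. For sub-exponential tails they obtain $\sqrt n L^2/\kappa$ for the standardized contrast and $L^4/\kappa_{\min}^2$ for the unweighted one, where $\kappa_{\min}$ is the smallest nonzero shift. Recent time-series results assume sub-Gaussian linear projections [13] or give coordinatewise radii containing powers of $L$ [6]. Two-stage refinements appear in [7], and heavy-tailed testing in [10]. We know of no earlier matching bounds for the truncated estimator.

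The paper makes three contributions. First, it proves the upper bound (1.2) with no condition on cross-sectional dependence. The usual union bound over coordinates would multiply $\kappa^{-2}$ and the mixing term by $\log p$, and we avoid this factor. Second, it gives matching examples. Rare pulses that cancel in the total sum produce the mixing term. Truncated outliers that hide the break produce $\log p/\log n$. These two lower bounds concern this estimator, whereas $\kappa^{-2}$ is a lower bound for every estimator. Third, it recalibrates the confidence set of [1] to diameter of order $R$ and shows that no calibration does better in the worst case.

The upper bound adapts two known ideas. Evaluating an increment of a maximum at the maximizing coordinate is familiar from Efron–Stein arguments [5]. Chaining with products of adjacent increment probabilities goes back to Chentsov and Billingsley [4]. We combine them by exchanging observations near the break with randomly chosen distant blocks.

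**Organization.** Section 2 fixes the model and the rate. Section 3 contains the probabilistic tools. Section 4 proves the upper bound, the examples, and the confidence-set result. Section 5 compares the rate with (1.1), and Section 6 concludes.

## 2. Model, estimands, and procedures

### 2.1. A single mean break

Write $\|\cdot\|$ for the sup norm on $\mathbb R^p$. We observe
$$X_t=\mu^{(1)}\mathbf 1\{t\le\tau\}+\mu^{(2)}\mathbf 1\{t>\tau\}+\varepsilon_t,\qquad 1\le t\le n,$$
where $n\ge3$ and $(\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary and centered. Let $\Delta=\mu^{(2)}-\mu^{(1)}$, and let $\beta(k)$ be the absolute regularity coefficients of the vector process $(\varepsilon_t)$.

**Assumption 2.1 (Moments and dependence).** *For a fixed $\delta>0$, $\max_j\mathbb E|\varepsilon_{t,j}|^{2+\delta}\le1$. One of the following classes is fixed, with $c_0,c_1>0$:*

- *(I) the $\varepsilon_t$ are independent, and we set $\bar\beta\equiv0$;*
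- *(G) $\beta(k)\le\bar\beta(k):=c_0e^{-c_1k}$;*
- *(P) $\beta(k)\le\bar\beta(k):=c_0k^{-a}$, where $a>1$ and $a\ne1+2/\delta$.*

**Assumption 2.2 (Interior break).** *Fix $0<\gamma<\rho<1/2$ and put $\mathcal I_n(\gamma)=[\gamma n,(1-\gamma)n]\cap\mathbb Z$. We have $\tau\in\mathcal I_n(\rho)$, $\|\Delta\|=\kappa\in(0,1]$, and $\|\mu^{(1)}\|,\|\mu^{(2)}\|\le u/2$.*

A *model* is a law satisfying these two assumptions for the given $(n,p,\kappa,u)$. Some bound on the means is necessary, because truncation is applied to uncentered data.

### 2.2. Estimator and confidence set

Let $\mathcal T_u$ clip each coordinate to $[-u,u]$. Following [1], put
$$D^{(u)}(k)=\sqrt{\frac{k(n-k)}n}\Big(\frac1k\sum_{t\le k}\mathcal T_u(X_t)-\frac1{n-k}\sum_{t>k}\mathcal T_u(X_t)\Big).$$
The estimator $\widehat\tau$ is the smallest maximizer of $\|D^{(u)}(k)\|$ over $\mathcal I_n(\gamma)$. The confidence set with radius $r$ and threshold $q\ge0$ is
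$$\mathcal C(r,q)=\{k\in\mathcal I_n(\gamma):|k-\widehat\tau|\le r,\ \|D^{(u)}(\widehat\tau)\|-\|D^{(u)}(k)\|\le q\}.$$

### 2.3. The rate and the signal condition

Define
$$L=\log(np),\qquad h=\min\{u,(p/\kappa)^{1/(1+\delta)}\},\qquad y=h/\kappa,\qquad A=y\,g(y),$$
where $g(y)$ equals $1$, $\log(ey)$, and $y^{1/a}$ under (I), (G), and (P), respectively. The rate $R$ is given by (1.2). It includes the term $A$ under (G) and (P) only.

**Assumption 2.3 (Tuning and signal strength).** *For a fixed $\omega\in(0,1/2)$ and a number $\Lambda\ge1$,*
$$n^\omega\le u\le\sqrt{n/L},\qquad \kappa\ge u^{-(1+\delta)},\qquad n\ge\Lambda\big(\kappa^{-2}L+AL^{1+\omega}\big).$$

Assumptions 2.1–2.3 are in force throughout Sections 3 and 4. They imply
$$h\ge1,\qquad \kappa h^{1+\delta}\ge1,\qquad u\ge\Lambda^\omega,\qquad R\log u\ge\omega L.$$
Positive constants $c,C$ depend only on $\delta,\gamma,\rho,\omega,\bar\beta$, unless a further dependence is indicated. "Large $\Lambda$" means larger than such a constant.

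## 3. Preliminaries

### 3.1. Standard inequalities

**Lemma 3.1.** *Consider $m$ disjoint intervals of integers, with at least $w$ indices between consecutive intervals.*

*(i) The joint law of the corresponding blocks of $(\varepsilon_t)$ is within total variation distance $m\bar\beta(w)$ of the product of its marginals.*

*(ii) On an extended probability space, there are independent blocks with the same marginal laws, each differing from its original with probability at most $\bar\beta(w)$.*

*Moreover, the following inequalities hold.*

*(iii) If $U=f(\varepsilon_0)$ and $U'=f(\varepsilon_k)$ are real and $k\ge1$, then*
$$|\operatorname{Cov}(U,U')|\le C\min\{\bar\beta(k)^{\delta/(2+\delta)}\|U\|_{L^{2+\delta}}^2,\ \bar\beta(k)\|U\|_{L^\infty}^2\}.$$

*(iv) The partial sums $S_k$ of independent centered variables, bounded by $H$ and with total variance at most $V$, satisfy*
$$\mathbb P(\max_k|S_k|>x)\le2\exp\big(-\tfrac14\min\{x^2/V,\,x/H\}\big).$$

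*Proof.* Part (i) is the blocking inequality in [14]. Part (ii) is Berbee's coupling [3, 11]. Part (iii) consists of the covariance inequalities of Davydov and Ibragimov; see [11]. Part (iv) is Bernstein's inequality [5], in the maximal form given by Doob's inequality. □

Only blocks separated by a gap are coupled below, and no result of [1] is used.

### 3.2. A block decomposition

Call a centered sequence $\zeta_t=f(\varepsilon_t)\in\mathbb R^p$ *regular* if, for a constant $C_*$ and all $\nu\ge1$,
$$\|\zeta_t\|\le C_*u,\qquad \max_j\mathbb E|\zeta_{t,j}|^{2+\delta}\le C_*,\qquad \mathbb E(\|\zeta_t\|-C_*\nu h)_+\le C_*\kappa/\nu.\tag{3.1}$$
The sequences
$$\xi^{(i)}_t=\mathcal T_u(\mu^{(i)}+\varepsilon_t)-\mathbb E\mathcal T_u(\mu^{(i)}+\varepsilon_t),\qquad i=1,2,$$
are regular. Indeed, $|\xi^{(i)}_{t,j}|\le\min\{2u,|\varepsilon_{t,j}|+1\}$, which settles the case $h=u$. If $h<u$, use also
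$$\mathbb E(\|\varepsilon_t\|-\nu h)_+\le p(\nu h)^{-(1+\delta)}\le\kappa/\nu.$$
Linear combinations of $\xi^{(1)}$ and $\xi^{(2)}$ with bounded coefficients are regular as well.

**Lemma 3.2 (Block decomposition).** *Let $\zeta$ be regular and $\nu\ge1$. Let $\ell$ be the least power of two with $\ell\ge C_1\nu^2g(y)$, where $C_1=\max\{1,1/c_1\}$ under (G) and $C_1=1$ otherwise. The sums of $\zeta$ over consecutive blocks of length $\ell$ can be written as $Y_i+Y_i'$, where the $Y_i$ are centered, are independent within each parity of $i$, and*
$$\|Y_i\|\le H:=C\nu^3\kappa A,\qquad \frac{\operatorname{Var}Y_{i,j}}\ell\le v:=C(1+\nu^2\kappa^2A),\qquad \mathbb E\|Y_i'\|\le\frac{C\ell\kappa}\nu.$$
*Consequently, for every integer $T\ge1$,*
$$\mathbb E\max_{k\le T}\Big\|\sum_{t=1}^k\zeta_t\Big\|\le C\big(\sqrt{vTL}+HL+T\kappa/\nu\big).\tag{3.2}$$

*Proof.* Let $\zeta'_t$ be $\mathcal T_{C_*\nu h}(\zeta_t)$ minus its mean. Then $\|\zeta_t'\|\le C\nu h$ and $\mathbb E\|\zeta_t-\zeta'_t\|\le C\kappa/\nu$. Apply Lemma 3.1(ii) separately to the odd and even blocks, and let $Y_i$ be the coupled block sums of $\zeta'$. They are bounded by $C\nu h\ell\le H$. Since $\bar\beta(\ell)\le C/(\nu^2y)$, coupling failures contribute at most $C\ell\kappa/\nu$ to $\mathbb E\|Y_i'\|$.

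By Lemma 3.1(iii), the absolute autocovariances of each coordinate of $\zeta'$ sum to at most $C$, except possibly under (P) with $a<1+2/\delta$. In that case, use the first bound up to lag $h^{(2+\delta)/a}$ and the second bound afterwards. The sum is at most $C\nu^2h^{(2+\delta)/a-\delta}$. This gives the variance bound, because
$$\kappa^2A=h^{(2+\delta)/a-\delta}(\kappa h^{1+\delta})^{1-1/a}\ge h^{(2+\delta)/a-\delta}.$$

For (3.2), apply Lemma 3.1(iv) to each parity, take a union bound over coordinates, and integrate the tail. An incomplete last block contributes at most $H+\sum_{t\le T}\|\zeta_t-\zeta_t'\|$. □

### 3.3. Truncated squares and saturated observations

**Lemma 3.3 (Truncated squares).** *Let $B_1,\dots,B_m$ be independent vectors in $\mathbb R^p$. Suppose each $B_{i,j}$ is a sum of independent centered variables bounded by $H$, with total variance at most $V$. Then, for $x>0$,*
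$$\mathbb E\max_j\sum_{i=1}^m\min\{B_{i,j}^2,\,x|B_{i,j}|\}\le C\{mV+(V+xH)L\}.$$

*Proof.* Write $B=B_{i,j}$, $\Psi=\min\{B^2,x|B|\}$, and $M=16(V+xH)$. Lemma 3.1(iv) gives $\mathbb P(\Psi>z)\le2e^{-4z/M}$, so $\mathbb Ee^{2\Psi/M}\le C$.

We claim that $\mathbb E[B^2e^{\Psi/M}]\le CV$. If $V\ge H^2$, this follows from Cauchy–Schwarz and $\mathbb EB^4\le3V^2+H^2V$. If $V<H^2$, use
$$B^2e^{\Psi/M}\le B^2e^{|B|/(16H)}\le CH^2\{\cosh(B/H)-1\}$$
and $\mathbb E\cosh(B/H)\le e^{V/H^2}$.

The claim gives $\mathbb Ee^{\Psi/M}\le1+CV/M$. By Jensen's inequality, the required expectation is at most $M\log\{p(1+CV/M)^m\}$. □

**Lemma 3.4 (Saturation count).** *Fix $\eta>0$ and let $\Lambda$ be large depending on $\eta$. For every integer $T=\lambda R$ with $\lambda\ge1$,*
$$\mathbb P\big(\max_j\#\{t:|t-\tau|\le T,\ |\varepsilon_{t,j}|>u/2\}>\eta T\big)\le C_\eta\lambda^{-1/2}.$$

*Proof.* Cover these indices by $2m$ consecutive blocks of length $w=\lceil\sqrt\lambda\rceil$, where $T/w\le m\le3T/w$. Couple each parity by Lemma 3.1(ii). The expected number of altered indices is at most $6T\bar\beta(w)\le CT\lambda^{-1/2}$. Hence this number exceeds $\eta T/3$ with probability at most $C_\eta\lambda^{-1/2}$.

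Fix a coordinate and a parity. The proportions of exceedances in the coupled blocks are independent, lie in $[0,1]$, and have means at most $4/u^2$. More than $\eta T/3$ exceedances force their sum above $\eta m/9$. By Chernoff's bound with parameter $\log u$, this has probability at most
$$u^{-\eta m/9}(1+4/u)^m\le u^{-\eta m/18}\le e^{-c_\eta\sqrt\lambda L}.$$
A union bound over the $2p$ choices proves the claim for large $\lambda$. For bounded $\lambda$, enlarge $C_\eta$. □

## 4. Main results

We first control the local fluctuations of the maximal contrast and deduce the upper bound. We then construct the three examples and combine the two directions.

### 4.1. Shorthand

Let $\varphi_k=\sqrt{k/(n-k)}$ and $\Delta^{(u)}=\mathbb E\mathcal T_u(\mu^{(2)}+\varepsilon_0)-\mathbb E\mathcal T_u(\mu^{(1)}+\varepsilon_0)$. Then
$$W(k):=-\sqrt nD^{(u)}(k)=\varphi_k\sum_{t>k}\mathcal T_u(X_t)-\varphi_k^{-1}\sum_{t\le k}\mathcal T_u(X_t)=\theta_k\Delta^{(u)}+Z(k).$$
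Here $Z(k)$ is centered, $\theta_k=(n-\tau)\varphi_k$ for $k\le\tau$, and $\theta_k=\tau/\varphi_k$ for $k\ge\tau$. On $\mathcal I_n(\gamma)$, the weights $\varphi_k^{\pm1}$ are bounded, and their derivatives have absolute values between $1/(2n)$ and $C/n$. Thus
$$\theta_k\ge cn,\qquad \tfrac\rho2|k-\tau|\le\theta_\tau-\theta_k\le C|k-\tau|.\tag{4.1}$$

For $0\le k\le n$, define a contrast with frozen weights:
$$N(k)=\theta_\tau\Delta^{(u)}+\varphi_\tau\sum_{t=k+1}^n\xi_t^{(2)}-\varphi_\tau^{-1}\sum_{t=1}^k\xi^{(1)}_t,\qquad F(k)=\|N(k)\|.$$
Then $N(\tau)=W(\tau)$, and $N(k)$ is unchanged by any permutation of $\varepsilon_1,\dots,\varepsilon_n$ that preserves the index set $\{1,\dots,k\}$. From now on, $\zeta$ denotes the regular sequence
$$\zeta_t=N(t-1)-N(t)=\varphi_\tau\xi_t^{(2)}+\varphi_\tau^{-1}\xi_t^{(1)}.$$

In Sections 4.2 and 4.3, $\eta\in(0,1/2)$ is fixed and $\Lambda$ is large depending on $\eta$. Put $n_0=\lfloor\gamma n/2\rfloor$. Let $T\in[\Lambda R,n_0]$ be a power of two, and let $\lambda=T/R$.

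### 4.2. Block exchange and a three-point inequality

This subsection uses the following parameters.

- Under (I), put $\nu=\lambda$. Every integer $1\le d\le T$ is *admissible*, and $K(d)=d$.
- Under (G) or (P), assume $\lambda\le L^2$. Let $\nu$ be the largest power of two not exceeding $\lambda^{\omega/20}$, and take $\ell,H,v$ from Lemma 3.2. The positive multiples $d\le T$ of $\nu\ell$ are *admissible*, and $K(d)=\nu$.

In the second case, $\nu^7\le\lambda$ and $\nu^4\le L^\omega$. Assumption 2.3 therefore gives
$$\frac v{\kappa^2T}\le\frac C\nu,\qquad \frac{vL}{\kappa^2n}\le\frac C\Lambda,\qquad\frac{HL}{\kappa n}\le\frac C{\Lambda\nu}.\tag{4.2}$$

Given an admissible $d$, write $K=K(d)$. Cut $m=\lfloor n_0K/d\rfloor$ consecutive pieces of length $d/K$ from an interval of length $n_0$, called the *reservoir*. Let $B_1,\dots,B_m$ be the sums of $\zeta$ over these pieces. Let $S$ be a uniform $K$-subset of $\{1,\dots,m\}$, independent of the noise, and define
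$$\Pi(d,x)=\max_j\mathbb P\Big(\Big|\sum_{i\in S}B_{i,j}\Big|>x\ \Big|\ \varepsilon\Big).$$

**Lemma 4.1 (Resampled sums).** *If $d$ is admissible and $\eta d/(2T)\le z\le1$, then*
$$\mathbb E\,\Pi(d,z\kappa T)\le\frac{C_\eta d}{T\nu z^2}.$$

*Proof.* Put $x=z\kappa T\ge\eta\kappa d/2$. We use $K/m\le2d/n_0$ and the sampling bound $\operatorname{Var}(\sum_{i\in S}b_i)\le(K/m)\sum_ib_i^2$ for real numbers $b_i$. Terms of size $n^{-2}$ can be absorbed, because $T,\nu\le n$.

*Class (I).* Since $u\le\sqrt{n/L}$, we have $\min\{\kappa^2n,\kappa n/u\}\ge\sqrt\Lambda L$. By Bernstein's inequality, $\|\sum_iB_i\|\le\eta\kappa n_0/4$ outside an event of probability $n^{-2}$. The conditional mean of each resampled sum is then at most $x/2$ in absolute value, and Chebyshev's inequality gives
$$\Pi(d,x)\le\frac{4d}{n_0x^2}\max_j\sum_iB_{i,j}^2.$$
From $\mathbb E\exp\{\zeta_{t,j}^2/(C_*u)^2\}\le1+C/u^2$ and Jensen's inequality, the maximum has expectation at most $C(n+u^2L)\le Cn$. Finally, $\kappa^2T\ge\nu$.

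*Classes (G) and (P).* By Lemma 3.2, write $B_i=B_i^{\rm odd}+B_i^{\rm even}+B_i'$, collecting the odd $Y$'s, the even $Y$'s, and the remainders. We bound each part at level $x/3$. By Markov's inequality, the remainders contribute at most $Cd\kappa/(\nu x)$.

Let $B_i^\circ$ denote either of the other parts. By Bernstein's inequality and (4.2), $\|\sum_iB_i^\circ\|\le\eta\kappa n_0/24$ outside an event of probability $n^{-2}$. The conditional mean of $\sum_{i\in S}B^\circ_{i,j}$ is then at most $x/6$ in absolute value. Split the centered sum according to whether $|B^\circ_{i,j}|\le x$. Chebyshev's inequality for the small terms and Markov's inequality for the large terms bound the conditional probability by
$$\frac{CK}{mx^2}\max_j\sum_i\min\{(B^\circ_{i,j})^2,\,x|B_{i,j}^\circ|\}.$$
By Lemma 3.3 with $V=vd/K$, its expectation is at most
$$C\Big\{\frac{vd}{x^2}+\frac{dL}n\Big(\frac{vd}{\nu x^2}+\frac Hx\Big)\Big\}.$$
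By (4.2), each term is at most $Cd/(T\nu z^2)$. □

**Lemma 4.2 (Three-point inequality).** *Let $k_1<k_2<k_3$ lie in $[\tau-T,\tau+T]$, with admissible successive differences and $d=k_3-k_1\le T$. Let $\eta d/(2T)\le z\le1$. Under (I), put $\mathrm{err}=0$. Otherwise, let $w\ge1$ be an integer with $C_2\nu^2hw\le z\kappa T$, where $C_2$ is a large constant, and put*
$$\mathrm{err}=C\{\nu\bar\beta(w)+w/(zT)\}.$$
*Then*
$$\mathbb P\big(F(k_2)-\max\{F(k_1),F(k_3)\}>3z\kappa T\big)\le C_\eta\Big(\frac d{T\nu z^2}\Big)^2+\mathrm{err}.\tag{4.3}$$
*If $T$ is admissible and $\eta\le z\le1$, then under the same condition on $w$,*
$$\mathbb P\big(F(\tau\pm T)-F(\tau)>3z\kappa T\big)\le C_\eta/\nu+\mathrm{err}.\tag{4.4}$$

*Proof.* Put $x=z\kappa T$ and $\Phi(\varepsilon)=F(k_2)-\max\{F(k_1),F(k_3)\}$.

*The exchange.* Take the reservoirs $(0,n_0]$ and $(n-n_0,n]$. Both are disjoint from $(k_1,k_3]$. Cut $(k_1,k_2]$ into $K(k_2-k_1)$ equal pieces and swap them with a uniform set $S$ of pieces of the left reservoir. Independently, swap the pieces of $(k_2,k_3]$ with a uniform set $S'$ of pieces of the right reservoir. Call the resulting permutation $\sigma$, and write $\varepsilon^\sigma_t=\varepsilon_{\sigma(t)}$.

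The permutation leaves $N(k_2)$ unchanged. Let $j$ be the first coordinate attaining $\|N(k_2)\|$. It does not depend on $S$ or $S'$. For the permuted sequence, evaluation at coordinate $j$ gives
$$F(k_2)-F(k_1)\le\Big|\sum_{i\in S}B^{\rm left}_{i,j}\Big|,\qquad F(k_2)-F(k_3)\le\Big|\sum_{i\in S'}B^{\rm right}_{i,j}\Big|.$$
Hence
$$\mathbb P(\Phi(\varepsilon^\sigma)>x\mid\varepsilon)\le\Pi^{\rm left}(k_2-k_1,x)\,\Pi^{\rm right}(k_3-k_2,x).$$
The two factors lie in $[0,1]$ and depend on reservoirs separated by $n-2n_0\ge T$ indices. Lemmas 3.1(i) and 4.1 give
$$\mathbb P(\Phi(\varepsilon^\sigma)>x)\le C_\eta\Big(\frac d{T\nu z^2}\Big)^2+2\bar\beta(T).\tag{4.5}$$
Under (I), $\varepsilon^\sigma$ has the law of $\varepsilon$, and (4.3) follows.

*The cost of the exchange under mixing.* Fix $\sigma$. There is a partition of $\{1,\dots,n\}$ into at most $8\nu$ intervals, on each of which $\sigma$ is a translation. Let $\Gamma$ consist of the first $w$ indices of each interval, or the whole interval if it is shorter. The remaining subintervals are separated by at least $w$ indices, and so are their images. By stationarity and Lemma 3.1(i), the laws of $(\varepsilon_t)_{t\notin\Gamma}$ and $(\varepsilon^\sigma_t)_{t\notin\Gamma}$ are each within $8\nu\bar\beta(w)$ of the same product law.

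Define $\Phi_\Gamma$ by omitting the summands with $t\in\Gamma$ from every $N(k)$. Then
$$|\Phi-\Phi_\Gamma|\le C\sum_{t\in\Gamma}\big(\|\xi^{(1)}_t\|+\|\xi_t^{(2)}\|\big).$$
Since $|\Gamma|\le8\nu w$ and $C_2\nu^2hw\le x$, (3.1) and Markov's inequality show that this exceeds $x$ with probability at most $C|\Gamma|\kappa/(\nu x)\le Cw/(zT)$. The same holds for $\varepsilon^\sigma$, since only one-time marginals were used. Comparing the laws of $\Phi_\Gamma(\varepsilon)$ and $\Phi_\Gamma(\varepsilon^\sigma)$ at level $2x$ gives
$$\mathbb P(\Phi(\varepsilon)>3x)\le\mathbb P(\Phi(\varepsilon^\sigma)>x)+16\nu\bar\beta(w)+Cw/(zT).$$
Average over $\sigma$, and use (4.5) and $w\le T$, to obtain (4.3).

For (4.4), take $k_2=\tau\pm T$ and exchange only the interval between $k_2$ and $\tau$. The same argument applies with a single factor $\Pi$. □

### 4.3. Local oscillation of the maximal contrast

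**Proposition 4.3.** *There is an absolute constant $C_3$ such that, for every power of two $T\in[\Lambda R,n_0]$,*
$$\mathbb P\Big(\max_{|k-\tau|\le T}F(k)-F(\tau)>C_3\eta\kappa T\Big)\le C_\eta\lambda^{-\omega/20}.$$

*Proof.* Suppose first that (G) or (P) holds and $\lambda>L^2$. Then (3.2) with $\nu=\lambda^{1/8}$ gives
$$\mathbb E\max_{|k-\tau|\le T}\|N(k)-N(\tau)\|\le C\kappa T\big(\nu\sqrt{L/\lambda}+\nu^3L/\lambda+1/\nu\big)\le C\kappa T\lambda^{-1/8},$$
and Markov's inequality suffices. In all other cases, use the parameters of Section 4.2. We treat $k\ge\tau$; the other side is identical.

*Grids.* Under (I), let $2^J=T$. Otherwise, let $2^J$ be the least power of two with $2^J\ge\nu^2y$. In the latter case,
$$T2^{-J}\ge\lambda g(y)/(2\nu^2)\ge\nu\ell,$$
and both $T2^{-J}$ and $\nu\ell$ are powers of two. Thus in all cases the multiples of $T2^{-J}$ up to $T$ are admissible.

Put $J_0=J$ and $J_{i+1}=\lfloor2J_i/3\rfloor$, stopping when $J_M=0$. Let $G_i$ be the grid of spacing $T2^{-J_i}$ on $[\tau,\tau+T]$. For $i<M$, set
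$$z_i=\eta\big(2^{-J_i/24}+J_i/J\big).$$
The $J_i$ are distinct and $J_i/J\le(2/3)^i$, so $\sum_iz_i$ is at most an absolute multiple of $\eta$.

Apply (4.3) with $z=z_i$ to each $k_2\in G_i\setminus G_{i+1}$ and its two neighbors in $G_{i+1}$. Here $d/T\le2\cdot2^{-2J_i/3}$, so the condition on $z$ holds. Apply (4.4) with $z=z_0$. If none of these events occurs, induction from $G_M=\{\tau,\tau+T\}$ gives
$$\max_{k\in G_0}F(k)\le F(\tau)+6\kappa T\sum_iz_i.$$
Apart from the terms $\mathrm{err}$, the failure probabilities sum to at most
$$\frac{C_\eta}\nu+\frac{C_\eta}{\nu^2}\sum_i2^{J_i(1-4/3+1/6)}\le\frac{C_\eta}\nu.$$
This completes the proof under (I).

*Gap lengths.* Under (G) or (P), let $w_*=\nu^4g(y)$. Use $w_i=\lceil w_*J_i/J\rceil$ at level $i$, and $w_0$ in (4.4). Since $J\le C\nu g(y)$, we have $w_*/J\ge c\nu^3\ge1$, and hence $w_i\le2w_*z_i/\eta$. As $T\ge\nu^7A$,
$$C_2\nu^2hw_i\le2C_2\nu^6\kappa Az_i/\eta\le z_i\kappa T,$$
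so these gaps are permitted. Moreover,
$$\sum_i2^{J_i}\frac{w_i}{z_iT}\le C_\eta\frac{2^Jw_*}T\le\frac{C_\eta}\nu.$$
Under (G),
$$\sum_i2^{J_i}\bar\beta(w_i)\le C\sum_{k\ge1}2^ke^{-c\nu^3k}\le C\nu^{-2}.$$
Under (P),
$$\sum_i2^{J_i}\bar\beta(w_i)\le Cw_*^{-a}\sum_{k=1}^J2^k(J/k)^a\le C2^Jw_*^{-a}\le C\nu^{-2}.$$
The terms $\mathrm{err}$ therefore sum to at most $C_\eta/\nu$.

*Between grid points.* Every $F(k)$ is within
$$C_*\nu hT2^{-J}+\sum_{\tau<t\le\tau+T}(\|\zeta_t\|-C_*\nu h)_+$$
of a value of $F$ on $G_0$. This quantity has expectation at most $C\kappa T/\nu$. It exceeds $\eta\kappa T$ with probability at most $C_\eta/\nu$. □

### 4.4. Localization of the argmax estimator

**Theorem 4.4 (Upper bound).** *Let Assumptions 2.1–2.3 hold with $\Lambda$ large. With probability at least $1-C\Lambda^{-\omega/20}$,*
$$\|D^{(u)}(k)\|-\|D^{(u)}(\tau)\|\le\frac{\rho\kappa}{8\sqrt n}\big(\Lambda R-|k-\tau|\big)\quad\text{for all }k\in\mathcal I_n(\gamma).\tag{4.6}$$
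*On this event, $|\widehat\tau-\tau|\le\Lambda R$.*

*Proof.* Let $\eta$ be a small constant, chosen below, and put
$$Q=\max_{i=1,2}\max_{k\le n}\Big\|\sum_{t=1}^k\xi_t^{(i)}\Big\|.$$
By (3.2) with $T=n$ and $\nu=\Lambda^{1/4}$, we have $\mathbb EQ\le C\kappa n\Lambda^{-1/4}$. Work on the event where $Q\le\eta\kappa n$ and where the exceptional events of Lemma 3.4 and Proposition 4.3 occur for no power of two $T\ge\Lambda R$ in their ranges. Summing geometric series shows that this event has probability at least $1-C_\eta\Lambda^{-\omega/20}$. The constants $C$ below do not depend on $\eta$.

Fix $k$, put $d=\max\{|k-\tau|,\Lambda R\}$, and choose a power of two $T\in[d,2d)$. Then
$$F(k)-F(\tau)\le C\eta\kappa d.\tag{4.7}$$
This follows from Proposition 4.3 if $T\le n_0$, and from $F(k)-F(\tau)\le CQ$ otherwise.

The difference $\mathcal T_u(\mu^{(2)}_j+\varepsilon_{t,j})-\mathcal T_u(\mu^{(1)}_j+\varepsilon_{t,j})$ lies between $0$ and $\Delta_j$. It equals $\Delta_j$ when $|\varepsilon_{t,j}|\le u/2$. Hence
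$$\|\Delta^{(u)}-\Delta\|\le4\kappa/u^2,\qquad|\xi^{(2)}_{t,j}-\xi^{(1)}_{t,j}|\le\kappa\big(\mathbf 1\{|\varepsilon_{t,j}|>u/2\}+4/u^2\big).$$
The vector $N(k)$ is obtained from $\theta_\tau\Delta^{(u)}+Z(k)$ by replacing $\varphi_k$ with $\varphi_\tau$, and then switching between $\xi^{(1)}_t$ and $\xi^{(2)}_t$ for $t$ between $k$ and $\tau$. The saturation count gives
$$\|\theta_\tau\Delta^{(u)}+Z(k)-N(k)\|\le CdQ/n+C\kappa(\eta T+4d/u^2)\le C\eta\kappa d.\tag{4.8}$$

The function $\theta\mapsto\|\theta\Delta^{(u)}+Z(k)\|$ is convex. Its slope beyond $\theta_k$ is at least its average slope on $[0,\theta_k]$, which is at least
$$\|\Delta^{(u)}\|-2\|Z(k)\|/\theta_k\ge\kappa(1-4/u^2-C\eta)\ge\kappa/2.$$
Together with (4.1), (4.7), and (4.8), this yields
$$\|W(k)\|\le\|W(\tau)\|+C\eta\kappa d-\tfrac\rho4\kappa|k-\tau|.$$
Choose $\eta$ with $C\eta\le\rho/8$ and use $d\le|k-\tau|+\Lambda R$ to obtain (4.6). Its left side is nonnegative at $k=\widehat\tau$. □

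### 4.5. Three matching examples

In this subsection, $\alpha\in(0,1)$ is fixed and $\Lambda$ is large depending on $\alpha$. Let $e_j$ be the coordinate vectors and $\mathbf 1_p=\sum_je_j$. Models of class (I) also belong to (G) and (P).

**Proposition 4.5 (Cancelling pulses).** *Under (G) or (P), some model satisfies*
$$\mathbb P(|\widehat\tau-\tau|\ge\lfloor c_\alpha A\rfloor)\ge1-\alpha.$$

*Proof.* Let $M\ge1$ be a large constant depending on $\alpha$. We may assume that $y$ exceeds a large constant depending on $M$, since otherwise $\lfloor c_\alpha A\rfloor=0$ for small $c_\alpha$. Let $w$ be the largest integer with $\bar\beta(6w)\ge42M^2/y$, and put
$$b=\frac h{2M},\qquad\pi=\frac{2M^2}{wy}.$$
Then $w\ge1$, $w\asymp g(y)$, and $1/\pi\asymp A$, with constants depending on $M$. Also, $bw=M\kappa/\pi$.

*Construction.* Let $(\chi_s)_{s\in\mathbb Z}$ be Bernoulli$(\pi)$ variables and let $(U_s)_{s\in\mathbb Z}$ be uniform on $\{1,\dots,p\}$, all independent. Call $s$ *active* if $\chi_s=1$ and $\chi_{s'}=0$ for $0<|s'-s|\le2w$. Define
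$$V_k=b\sum_{s\text{ active}}(w-|k-s|)_+\,e_{U_s},\qquad\varepsilon_t=V_{t-1}-V_t.$$
This noise is stationary and centered. The pulses do not overlap, so $\|\varepsilon_t\|\le b\le u/2$ and
$$\mathbb E|\varepsilon_{t,j}|^{2+\delta}\le2w\pi b^{2+\delta}/p=2M\kappa b^{1+\delta}/p\le1.$$

The variable $\varepsilon_t$ depends only on $(\chi_s,U_s)$ with $|s-t|\le3w$. Thus $\beta(k)=0$ for $k>6w$. Suppose that $\chi_s=0$ for all $|s|\le3w$. Then $(\varepsilon_t)_{t\le0}$ and $(\varepsilon_t)_{t\ge1}$ coincide with the sequences built from $\chi_s\mathbf 1\{s\le0\}$ and $\chi_s\mathbf 1\{s\ge1\}$, respectively, and these two sequences are independent. Comparing the joint laws and both marginals gives, for $k\le 6w$,
$$\beta(k)\le3(6w+1)\pi\le42M^2/y\le\bar\beta(k).$$
So Assumption 2.1 holds.

*The estimator.* Take $\tau=\lfloor n/2\rfloor$, $\mu^{(1)}=0$, and $\mu^{(2)}=\kappa\mathbf 1_p$. No observation is truncated. If $V_0=V_n=0$, the sums telescope and
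$$\|W(k)\|=\kappa\theta_k+(\varphi_k+\varphi_k^{-1})\|V_k\|.$$
Put $r_1=\alpha/(8\pi)$ and $r_2=\lceil\log(4/\alpha)/\pi\rceil$. Let $s$ be the first index after $\tau$ with $\chi_s=1$. Consider four events:

- $V_0=V_n=0$, which fails with probability at most $4w\pi$;
- $V_k=0$ for $|k-\tau|\le r_1$, which fails with probability at most $\alpha/4+3w\pi$;
- $s-\tau\le r_2$, which fails with probability at most $\alpha/4$;
- $s$ is active, which fails with probability at most $4w\pi$.

Since $y$ is large, all four hold with probability at least $1-\alpha$. In that case $s\in\mathcal I_n(\gamma)$, because $r_2\le C_\alpha n/\Lambda$. For $M$ large and every $|k-\tau|\le r_1$,
$$\|W(s)\|\ge\kappa\theta_\tau-C\kappa r_2+2M\kappa/\pi>\kappa\theta_\tau\ge\|W(k)\|.$$
Hence $|\widehat\tau-\tau|>r_1\ge c_\alpha A$. □

**Remark 4.6.** The construction also works with $w=1$. For large $y$ it gives $6$-dependent noise with error at least of order $y$. By Theorem 4.4, independent noise with the same law of $\varepsilon_t$ gives error at most of order $\kappa^{-2}+\log p/\log n$.

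**Proposition 4.7 (Masking by truncation).** *Some model of class (I) satisfies*
$$\mathbb P\big(\widehat\tau\le\tau-\lfloor c\log p/\log n\rfloor\big)\ge1-1/n$$
*whenever $\lfloor c\log p/\log n\rfloor\ge1$, with $c=1/\lceil4+\delta\rceil$.*

*Proof.* Put $n_1=n^{\lceil4+\delta\rceil}$ and $s=\lfloor\log p/\log n_1\rfloor\ge1$. Then $p\ge n_1$, so $h=u$, and Assumption 2.3 gives
$$su\le Lu\le\kappa AL\le\kappa n/\Lambda.\tag{4.9}$$
Since $\binom{n_1}s\le p$, we can label the coordinates by the $s$-subsets $x$ of $\{1,\dots,n_1\}$, using each subset at least once. Let the $U_t$ be independent and uniform on $\{1,\dots,n_1\}$. Set $\tau=\lfloor(1-\rho)n\rfloor$ and
$$X_{t,x}=2u\mathbf 1\{U_t\in x\}+\kappa\mathbf 1\{t>\tau\}.$$
The means are at most $2us/n_1+1\le u/2$. The centered noise has $(2+\delta)$th moments at most $2(2u)^{2+\delta}s/n_1\le1$. So this is a model.

With probability at least $1-1/n$, the values $U_1,\dots,U_n$ are distinct. The sets $E=\{t\le n:U_t\in x\}$ then range over all subsets of $\{1,\dots,n\}$ of size at most $s$. At times in $E$, the truncated observation equals $u$ on either side of the break. Thus
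$$W_x(k)=\kappa\theta_k+\varphi_k\sum_{t\in E,\,t>k}(u-\kappa\mathbf 1\{t>\tau\})-\varphi_k^{-1}\sum_{t\in E,\,t\le k}(u-\kappa\mathbf 1\{t>\tau\}).$$
All these coordinates are positive on $\mathcal I_n(\gamma)$, by (4.1) and (4.9). The largest one places all $s$ points of $E$ after $k$, with as many as possible in $(k,\tau]$. For $k\in\mathcal I_n(\gamma)$ with $k\ge\tau-s$, it follows that
$$\|W(k)\|=\varphi_ks(u-\kappa)+\kappa\times\begin{cases}\sqrt{k(n-k)},&\tau-s\le k\le\tau,\\ \tau/\varphi_k,&k\ge\tau.\end{cases}$$
The first term has derivative at most $C\kappa/\Lambda$. The second has derivative at most $-c'\kappa$ for a constant $c'>0$, because $(\tau-s)/n$ exceeds $1/2$ by a positive constant. Hence $\|W(k)\|$ is strictly decreasing on this range, and $\widehat\tau\le\tau-s$. □

The last example is the classical Gaussian testing argument; compare [12].

**Proposition 4.8 (Gaussian noise).** *For every estimator $\widetilde\tau$, some model of class (I) satisfies*
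$$\mathbb P(|\widetilde\tau-\tau|\ge\lfloor c_\alpha\kappa^{-2}\rfloor)\ge1-\alpha.$$

*Proof.* Let all noise coordinates equal one independent $N(0,\sigma_0^2)$ sequence, with $\sigma_0=\sigma_0(\delta)$ chosen to satisfy the moment bound. Take $\mu^{(1)}=0$ and $\mu^{(2)}=\kappa\mathbf 1_p$. We may assume $r=\lfloor c_\alpha\kappa^{-2}\rfloor\ge1$.

Put $M=\lceil2/\alpha\rceil$ and $\tau_i=\lceil\rho n\rceil+2ri$ for $1\le i\le M$. These points lie in $\mathcal I_n(\rho)$. The corresponding laws $P_i$ are within total variation distance $\kappa\sqrt{2rM}/\sigma_0\le\alpha/2$ of $P_1$, if $c_\alpha$ is small. The events $\{|\widetilde\tau-\tau_i|<r\}$ are disjoint. One of them has $P_1$-probability at most $\alpha/2$, and hence $P_i$-probability at most $\alpha$. □

### 4.6. The exact rate and the confidence-set diameter

Let $r_\alpha$ be the least integer $r\ge0$ such that $\mathbb P(|\widehat\tau-\tau|>r)\le\alpha$ in every model.

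**Theorem 4.9 (Exact rate).** *Fix $\alpha\in(0,1/2)$ and one of the classes (I), (G), (P). There are positive constants $c_\alpha$ and $\Lambda_\alpha$ such that the following statements hold whenever Assumption 2.3 is satisfied with $\Lambda\ge\Lambda_\alpha$.*

*(i) $c_\alpha R\le1+r_\alpha\le(1+\Lambda_\alpha)R$.*

*(ii) Let $r\ge\Lambda_\alpha R$ and $q=\rho\kappa\Lambda_\alpha R/(8\sqrt n)$. In every model, with probability at least $1-\alpha$, the set $\mathcal C(r,q)$ contains $\tau$ and has diameter at most $4\Lambda_\alpha R$.*

*(iii) Suppose a random set always contains $\widehat\tau$ and covers $\tau$ with probability at least $1-\alpha$ in every model. Then, in some model, its diameter is at least $\lfloor c_\alpha R\rfloor$ with probability at least $1-2\alpha$. This applies to every valid calibration of $\mathcal C(r,q)$, including data-dependent ones.*

*Proof.* Choose $\Lambda_\alpha$ large and apply Theorem 4.4 with $\Lambda=\Lambda_\alpha$. Then (4.6) holds with probability at least $1-\alpha$, which gives the upper bound in (i).

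On the same event, (4.6) at $k=\widehat\tau$ shows that $\tau\in\mathcal C(r,q)$. Every $k\in\mathcal C(r,q)$ satisfies $\|D^{(u)}(k)\|\ge\|D^{(u)}(\tau)\|-q$, so (4.6) gives $|k-\tau|\le2\Lambda_\alpha R$. This proves (ii).

One of the terms in (1.2) is at least $R/3$. The corresponding example from Section 4.5 gives a model with
$$\mathbb P(|\widehat\tau-\tau|\ge\lfloor c_\alpha R\rfloor)\ge1-\alpha>\alpha.$$
Thus $r_\alpha\ge\lfloor c_\alpha R\rfloor$, which completes (i). Intersecting this event with the coverage event proves (iii). □

## 5. Comparison and implementation guidance

### 5.1. Range of the signal condition

Take the truncation level $u\asymp(n/L)^{1/(2+\delta)}$ of [1], and a block length $\ell$ with $\bar\beta(\ell)\le C\ell/n$. Suppose that $\log p\le n^{1-c}$ for some $c>0$, and that (1.1) is informative, meaning $r_0=o(n)$. Then Assumption 2.3 holds for a small fixed $\omega$, with $\Lambda\to\infty$.

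Indeed, $r_0=o(n)$ gives $\kappa^{-2}L=o(n)$, and hence eventually $\kappa\ge u^{-(1+\delta)}$. Under (I) or (G),
$$AL^{1+\omega}/n\le C(L/n)^{\delta/(4+2\delta)}L^\omega\log n\to0.$$
Under (P), we have $\ell\gtrsim n^{1/(a+1)}$. Then $r_0=o(n)$ gives $(uL/\kappa)^{1+1/a}=o(n)$, which suffices when $\omega\le1/a$.

### 5.2. A worked case

Table 1 evaluates both rates in one design. The entries are theoretical orders, not simulation results.

**Table 1.** Localization radii for $\kappa=\delta=1$, $p=n$, and $u\asymp(n/\log n)^{1/3}$.

| Dependence | Radius (1.1) | Exact worst-case order |
|---|---|---|
| Independent | $(n\log n)^{1/2}$ | $1$ |
| Geometric | $(n\log n)^{1/2}$ | $n^{1/3}(\log n)^{2/3}$ |
| Polynomial, $a=2$ | $(n\log n)^{2/3}$ | $(n/\log n)^{1/2}$ |

### 5.3. Guidance and limitations

Two practical points follow. First, under serial dependence the dimension can affect localization polynomially. Under (G), with $\kappa=1$ and $p\le u^{1+\delta}$, the exact rate is $p^{1/(1+\delta)}\log(ep)$. Second, once $p\ge\kappa u^{1+\delta}$, the mixing term grows at least linearly in $u$. Within the range of Assumption 2.3, localization therefore favors a low truncation level.

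The constants are not optimized, and the dependence on $\alpha$ is not claimed to be sharp. The calibration in Theorem 4.9(ii) uses $\kappa$, as does the radius in [1]. The examples shift every coordinate, so smaller rates may hold for sparse breaks.

## 6. Conclusions and future directions

Under Assumptions 2.1–2.3, the localization and diameter guarantees for the truncated max-CUSUM procedure can be improved to the order (1.2), and no further. The three terms come from Gaussian fluctuation, masking of the break by truncated outliers, and short pulses that cancel in the total sum.

Three questions remain open here. The first is the critical exponent $a=1+2/\delta$, where the covariance bound in Lemma 3.2 acquires a logarithm. The second is the sharp rate as $\alpha\to0$. The third is a fully data-driven calibration of the confidence set that retains diameter of order $R$.
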